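# Optimal and Adaptive Estimation of the Memory Parameter without Assumptions on the Spectral Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memory parameter $H$ of a stationary Gaussian series can be defined by a power law for the spectral density, for the spectral distribution function, or for the variance of partial sums. Let $\beta$ be the exponent of the relative error in that law. Under the first definition, Giraitis, Robinson and Samarov showed that the optimal rate is $n^{-\beta/(2\beta+1)}$ and that ignorance of $\beta$ costs a logarithmic factor. We determine the optimal rates under the other two definitions.

If $\mathrm{Var}(X_1+\dots+X_k)=ck^{2H}(1+O(k^{-\beta}))$, the minimax rate is $n^{-\beta/(4H+1)}$ for $\beta<2H$ and $n^{-\beta/(2\beta+1)}$ for $\beta\ge 2H$. Under the condition on the spectral distribution function it is $n^{-\beta/(2\beta+2)}$. One estimator, which does not use $\beta$, attains both new rates with no logarithmic loss. This holds uniformly on compact sets of $(\beta,H)$, contained in $\{\beta<2H\}$ in the variance case. For $\beta\ge2H$ the logarithm is unavoidable in that case.

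Given bounds on $\beta$, $H$ and the remainder constant, we also find the optimal order of length of uniformly valid confidence intervals. In the two new regimes they adapt over a nontrivial range of $\beta$. Finally, under the variance condition with $H=1/2$ and $\beta\le1$, tapered log-periodogram regression with a deterministic bandwidth misses the optimal rate by a power of $n$.

**Keywords:** Long range dependence; Hurst exponent; variance of partial sums; minimax rates; adaptive estimation; confidence intervals.

## 1 Introduction

Let $X_1,\dots,X_n$ be observed from a stationary Gaussian series with unknown mean and autocovariances $\int_{[0,\pi]}\cos(k\lambda)F(d\lambda)$. Write
$$F(\lambda)=F([0,\lambda]),\qquad S_k=X_1+\dots+X_k,\qquad V(k)=\mathrm{Var}(S_k).$$
The memory parameter $H\in(0,1)$, also expressed as $d=H-1/2$ or $\alpha=2H-1$, can be introduced in several ways. Fix $L>0$. For $\beta>0$ consider the classes of all $F$ which satisfy, for some $c>0$,
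$$\mathcal D(\beta,H):\quad F\text{ has a density }f,\quad \Big|\frac{f(\lambda)}{c\lambda^{1-2H}}-1\Big|\le L(\lambda/\pi)^\beta,\quad 0<\lambda\le\pi;\tag{1.1}$$
$$\mathcal S(\beta,H):\quad \Big|\frac{F(\lambda)}{c\lambda^{2-2H}}-1\Big|\le L(\lambda/\pi)^\beta,\quad 0<\lambda\le\pi;\tag{1.2}$$
$$\mathcal V(\beta,H):\quad \Big|\frac{V(k)}{ck^{2H}}-1\Big|\le Lk^{-\beta},\quad k\ge1.\tag{1.3}$$
The letter $\mathcal C$ stands for any one of $\mathcal D,\mathcal S,\mathcal V$. Each class shrinks as $\beta$ grows.

Condition (1.3) describes the property for which $H$ is usually wanted. It gives the accuracy of the sample mean, the slope of the variance-time plot and the exponent of an anomalous diffusion. Without the remainder bounds, the power laws in (1.2) and (1.3) are equivalent (Deligiannidis and Utev, 2013). Neither implies a power law for a density; see Gubner (2005). We have $\mathcal D\subset\mathcal S$, and also $\mathcal D\subset\mathcal V$ for $\beta<2H$ after a change of $L$.

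The theory of optimal estimation has been built on (1.1). Giraitis, Robinson and Samarov (1997) proved that the minimax rate there is $n^{-\beta/(2\beta+1)}$. The same authors (2000), cited below as GRS, showed that with $\beta$ unknown the best rate lies between $(\log n/n)^{\beta/(2\beta+1)}$ and $(\log^2n/n)^{\beta/(2\beta+1)}$. Later work on optimality and adaptation also restricts the density pointwise; see Iouditsky, Moulines and Soulier (2001), Andrews and Sun (2004), Bardet, Bibi and Jouini (2008), and Soulier (2009).

Estimators motivated by (1.2) or by time-domain power laws were studied by Robinson (1994), Hall, Koul and Turlach (1997), and Giraitis, Robinson and Surgailis (1999). Their analyses use conditions on the density or on individual autocovariances. We know of no earlier minimax result under (1.2) or (1.3) alone.

We ask how much of the classical theory is a property of long memory, and how much comes from the assumption on the density. The answer is in the following table, which also defines the exponent $b=b(\mathcal C,\beta,H)$. Throughout,
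$$r=\frac b{2b+1}.\tag{1.4}$$

| Class | $b$ | Minimax rate $n^{-r}$ | Rate with $\beta$ unknown |
|---|---|---|---|
| $\mathcal D$ | $\beta$ | $n^{-\beta/(2\beta+1)}$ | $(\log n/n)^{r}$ |
| $\mathcal S$ | $\beta/2$ | $n^{-\beta/(2\beta+2)}$ | $n^{-r}$ |
| $\mathcal V$, $\beta<2H$ | $\beta/(1+4H-2\beta)$ | $n^{-\beta/(4H+1)}$ | $n^{-r}$ |
| $\mathcal V$, $\beta\ge2H$ | $\beta$ | $n^{-\beta/(2\beta+1)}$ | $(\log n/n)^{r}$ |

The last three rows are the subject of this paper. The adaptive upper bound in the first row, which matches the lower bound of GRS, is a by-product. The differences between the rows are large. For $H=3/4$ and $\beta=1/2$, the exponents of fractional Gaussian noise observed in white noise, the three definitions give $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/8}$.

Four familiar features of the problem turn out to depend on (1.1).

1. Under (1.1) the optimal rate is free of $H$. Under (1.3), with $\beta<2H$, it deteriorates as the memory grows.
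2. The logarithmic cost of adaptation disappears in the two new regimes.
3. Under (1.1) a uniformly valid confidence interval cannot adapt to $\beta$. In the two new regimes it can, over a range which we find exactly.
4. Log-periodogram regression ceases to be rate optimal. We prove this under (1.3) for $H=1/2$ and $\beta\le1$.

These facts have a common cause. Conditions (1.2) and (1.3) allow the spectrum in the octave around frequency $1/k$ to be carried by about $k^{2b}$ narrow peaks. The octave then supplies only $k^{2b}$ degrees of freedom, instead of $n/k$. When $b<\beta$, the resulting random error $k^{-b}$ dominates the bias $k^{-\beta}$, and the rate is slower. Unlike bias, however, a shortage of degrees of freedom can be seen in the data. This is why adaptation becomes easier.

Section 2 contains the lower bounds and Section 3 the procedures which attain them. Section 4 collects three auxiliary lemmas, among them the quadrature formula behind the rate $n^{-\beta/(4H+1)}$. The lemmas stated in Sections 2 and 3 are proved in Section 5.

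The maximum risk of an estimator $\tilde H$ is denoted by
$$R_n(\tilde H,\mathcal C(\beta,H))=\sup_{F\in\mathcal C(\beta,H)}E_F(\tilde H-H)^2 .$$
We write $\|\cdot\|$ and $\|\cdot\|_{sp}$ for the Euclidean and spectral norms of a matrix. The letter $C$ denotes a positive constant, free of $n$ and $F$, which may change from line to line. All statements are for sufficiently large $n$.

## 2 Lower bounds

Fix $\beta>0$ and $H_0\in(0,1)$, and evaluate $b$ and $r$ at $(\beta,H_0)$. Put $U_n=[H_0,H_0+1/\log n]$. Over $H\in U_n$ the rates in the table change only by a bounded factor.

Let $F^\circ$ satisfy the power law defining $\mathcal C$ exactly, with parameter $H_0$. For $\mathcal V$ this is fractional Gaussian noise. Thus $F^\circ\in\mathcal C(\beta',H_0)$ for every $\beta'$.

**Theorem 2.1** *Let $\mathcal C$ be $\mathcal D$, $\mathcal S$ or $\mathcal V$.*

*(a) Every estimator $\tilde H$ satisfies*
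$$\sup_{H\in U_n}R_n(\tilde H,\mathcal C(\beta,H))\ge C^{-1}n^{-2r}.$$

*(b) If $E_{F^\circ}(\tilde H-H_0)^2=O(n^{-2\rho})$ for some $\rho>\beta/(2\beta+1)$, then*
$$\sup_{H\in U_n}R_n(\tilde H,\mathcal C(\beta,H))\ge C^{-1}(\log n/n)^{2\beta/(2\beta+1)}.$$

*(c) Let $0<\beta_*\le\beta$ and $\varepsilon<1/2$. If an interval $J_n$ covers $H$ with probability at least $1-\varepsilon$ for all $F\in\mathcal C(\beta_*,H)$, $H\in U_n$, then its length satisfies*
$$\sup_{F\in\mathcal C(\beta,H_0)}E_F|J_n|\ge C^{-1}\big(n^{-r}+n^{-\beta_*/(2\beta_*+1)}\big).$$

Part (b) matters when $b=\beta$. In that case, an estimator which is optimal up to logarithms for one larger value of $\beta$ must pay the logarithm shown in the table.

Let $P_0,P_1$ be the laws of the sample under spectral measures $F_0,F_1$ and mean zero. Put
$$\Lambda=\log E_0(dP_1/dP_0)^2 .$$
The proof uses two pairs of hypotheses. The first is a version of the perturbation used by GRS. The second produces the new rates. In both lemmas $\eta>0$ is any sufficiently small constant, and $C$ does not depend on $\eta$.

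**Lemma 2.1** *Let $1\le t_n\le\log n$, $\tau=\eta(t_n/n)^{\beta/(2\beta+1)}$ and $F_0=F^\circ$. There is $F_1\in\mathcal C(\beta,H_0+\tau)$ with $\Lambda\le C\eta^2t_n$.*

**Lemma 2.2** *Let $\mathcal C=\mathcal S$, or let $\mathcal C=\mathcal V$ and $\beta<2H_0$. Put $\tau=\eta n^{-r}$. There are $F_0\in\mathcal C(\beta,H_0)$ and $F_1\in\mathcal C(\beta,H_0+\tau)$ with $\Lambda\le C\eta^2$. Both can be chosen absolutely continuous.*

By the last sentence, the slower rates are not caused by a failure of ergodicity.

PROOF OF THEOREM 2.1: We use the two-point arguments of Brown and Low (1996) and Low (1997). By the Cauchy-Schwarz inequality,
$$(E_1\tilde H-H_0)^2\le e^\Lambda E_0(\tilde H-H_0)^2 .$$
Hence, for either pair,
$$E_0(\tilde H-H_0)^2\ge e^{-\Lambda}\tau^2/4\quad\text{or}\quad E_1(\tilde H-H_0-\tau)^2\ge\tau^2/4.\tag{2.1}$$
Part (a) follows from Lemma 2.2 if $b<\beta$, and from Lemma 2.1 with $t_n=1$ if $b=\beta$.

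For (b), take $t_n=\log n$ in Lemma 2.1. Then $e^{-\Lambda}\ge n^{-C\eta^2}$, so for small $\eta$ the hypothesis excludes the first alternative in (2.1).

For (c), use first the pair from (a), and then the pair from Lemma 2.1 with $\beta_*$ in place of $\beta$ and $t_n=1$. In both cases $F_0\in\mathcal C(\beta,H_0)$, and coverage holds under both hypotheses. The total variation distance is at most $(e^\Lambda-1)^{1/2}$. Therefore
$$P_0(|J_n|\ge\tau)\ge P_0(H_0\in J_n,\ H_0+\tau\in J_n)\ge1-2\varepsilon-(e^{C\eta^2}-1)^{1/2},$$
which is positive for small $\eta$. □

We turn to the tapered log-periodogram estimator, formula (3.3) of GRS. Let $\lambda_j=2\pi j/n$. Let $d_j$ be $\sum_{t=1}^n(1-\cos\lambda_t)X_te^{\mathrm it\lambda_j}$, normalised so that $E|d_j|^2=1$ for unit white noise. Put $I=\{l+3,l+6,\dots\}\cap[1,m]$, and let $\nu_j$ be $\log j$ minus its average over $I$. The estimator is
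$$\hat H^{LP}=\frac12-\frac{\sum_{j\in I}\nu_j\log|d_j|^2}{2\sum_{j\in I}\nu_j^2}.$$

**Theorem 2.2** *Let $0<\beta\le1$. For any deterministic $m\to\infty$ and $l\ge0$ with $m=o(n)$ and $l=o(m)$,*
$$R_n(\hat H^{LP},\mathcal V(\beta,1/2))\ge C^{-1}\big\{m^{-1}+\min(1,m^6n^{-4\beta})\big\}\ge C^{-1}n^{-4\beta/7}.$$

The minimax risk near $H=1/2$ has the smaller order $n^{-2\beta/3}$.

PROOF OF THEOREM 2.2: Riemann sums give $\nu_j=1+\log(j/m)+o(1)$ uniformly, and $\sum\nu_j^2\sim m/3$. Under white noise the $d_j$, $j\in I$, are independent standard complex normal variables, by (3.4) of GRS. The estimator is then unbiased with variance of order $1/m$. This gives the first term.

The spectral window $\Phi$ of $d_j$ is a probability density on $[-\pi,\pi]$ with $\Phi(\lambda)\le Cn(1+n|\lambda|)^{-6}$, by (5.5) of GRS. Fix an integer $D$ such that $\Phi$ has mass at least $0.99$ on $[-D/n,D/n]$. Let $\theta(x)$ equal $1$ for $|x|\le D$, $-1$ for $D<|x|\le2D$, and $0$ elsewhere.

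Take a progression $j_1,\dots,j_N$ of step $3D$ in $I\cap[m/2,m]$, with $N\asymp m$. The Rudin-Shapiro signs $s_t=\pm1$ satisfy $\sup_x|\sum_{t\le N}s_te^{\mathrm itx}|\le5\sqrt N$ (Rudin, 1959). Define
$$u(\lambda)=\frac{1-\cos\lambda}{\lambda_m^2}\sum_{t=1}^Ns_t\,\theta\big(n(|\lambda|-\lambda_{j_t})\big).$$
Then $|u|\le1$, and $s_tu\ge1/10$ within $D/n$ of $\lambda_{j_t}$.

Consider the spectral densities $(1\pm\eta u)/(2\pi)$ on $[-\pi,\pi]$. Since $\theta$ is even with integral zero, $\int\cos(yx)\theta(x)dx=O(\min(1,y^2))$. Hence
$$|V_\pm(k)-k|=\frac\eta\pi\Big|\int_0^\pi\frac{1-\cos k\lambda}{1-\cos\lambda}u(\lambda)d\lambda\Big|\le\frac{C\eta\sqrt m}{n\lambda_m^2}\min\Big(1,\frac{k^2}{n^2}\Big)\le C\eta\,n^\beta m^{-3/2}k^{1-\beta}.$$
Both series lie in $\mathcal V(\beta,1/2)$ if $\eta=\eta_0\min(1,m^{3/2}n^{-\beta})$, with $\eta_0\le1/4$ a small constant.

We have $E_\pm|d_j|^2=1\pm\eta a_j$, where $a_j=\int\Phi(\lambda_j-\lambda)u(\lambda)d\lambda$. Here $|a_{j_t}|\ge0.08$, and $a_j=O(m^{-5})$ for $j\le0.4m$. By the Cauchy-Schwarz inequality and the location of the support of $u$,
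$$|E_\pm d_j^2|\le\eta\int\{\Phi(\lambda_j-\lambda)\Phi(\lambda_j+\lambda)\}^{1/2}|u(\lambda)|d\lambda\le C\eta m^{-5/2}.$$
The variable $|d_j|^2$ is distributed as $\xi(E|d_j|^2+|Ed_j^2|\cos\vartheta)$, where $\xi$ is standard exponential and $\vartheta$ is an independent uniform angle. Therefore
$$E_\pm\log|d_j|^2=E\log\xi+\log(1\pm\eta a_j)+O(\eta^2m^{-5}).$$
Now $\nu_j\ge0$ for $j\ge0.4m$, and $\nu_j\ge0.3$ for $j\ge m/2$. The sum of the two biases is thus
$$-\frac{\sum\nu_j\{\log(1-\eta^2a_j^2)+O(\eta^2m^{-5})\}}{2\sum\nu_j^2}\ge C^{-1}\eta^2 .$$
One of the two risks is at least $C^{-1}\eta^4$, which gives the second term. □

## 3 Upper bounds

Let $\phi$ be a taper on $[0,1]$. We call it *flat* if $\phi\equiv1$. We call it *smooth* if it is nonzero, infinitely differentiable and supported in $(0,1)$. For a block length $k$ put $m=m_k=\lfloor n/k\rfloor-1$ and
$$W_{k,t}=\sum_{s=1}^k\phi(s/k)\,(X_{tk+s}-X_{(t-1)k+s}),\qquad t=1,\dots,m.$$
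These differences of adjacent block sums do not involve the mean. Define
$$\hat v_k=\frac1m\sum_{t=1}^mW_{k,t}^2,\qquad \hat\kappa_k=\sum_{|j|<m}\Big(\frac1{m\hat v_k}\sum_{t=1}^{m-|j|}W_{k,t}W_{k,t+|j|}\Big)^2 .$$
Let $\hat H_k$ be $\frac12\log_2(\hat v_{2k}/\hat v_k)$, truncated to $[0,1]$. A statistic with a vanishing denominator is set equal to 1.

For the flat taper, $\hat v_k$ is, up to normalisation, the variance of Allan (1966). Then $\hat H_k$ is an increment estimator of the kind studied by Istas and Lang (1997) and Kent and Wood (1997). The sum of squared sample autocorrelations $\hat\kappa_k\in[1,2m]$ is essentially the statistic of Milhøj (1981). We use it to detect a loss of degrees of freedom.

Let $\mathcal K$ be the set of powers of two in $[1,n/\log^3n]$, and put
$$T_k=\max\{\hat\kappa_l,\hat\kappa_{2l}:\ l\in\mathcal K,\ l\ge k\}.$$
Let $\hat k$ be the smallest $k\in\mathcal K$ such that
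$$T_k\le A\quad\text{and}\quad|\hat H_k-\hat H_l|\le A(l\log n/n)^{1/2}\ \text{ for all }l\in\mathcal K,\ l\ge k.\tag{3.1}$$
If there is none, let $\hat k=\max\mathcal K$. Our estimator is $\hat H=\hat H_{\hat k}$.

The threshold $A$ is a sufficiently large constant which depends only on the taper. The second condition in (3.1) is the rule of Lepskii (1990), a version of which GRS also use. The first condition is what removes the logarithm.

Fix $0<\beta_*\le\beta^*<\infty$ and $0<\delta<1/2$. Call the class $\mathcal C(\beta,H)$ *admissible* if $\beta\in[\beta_*,\beta^*]$, $H\in[\delta,1-\delta]$, and one of the following holds:

- the taper is smooth, and the class is $\mathcal D$, $\mathcal S$, or $\mathcal V$ with $\beta\le2H$;
- the taper is flat, and the class is $\mathcal V$.

Constants $C$ in this section may depend on $L,\beta_*,\beta^*,\delta$, the taper and $A$. The estimator $\hat H$ depends only on the last two.

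**Theorem 3.1** *The following bounds hold uniformly over admissible classes.*

*(a) There is an estimator $\tilde H$, depending on $\mathcal C$ and $\beta$ but not on $H$, with $R_n(\tilde H,\mathcal C(\beta,H))\le Cn^{-2r}$.*

*(b) $R_n(\hat H,\mathcal C(\beta,H))\le C(\log n/n)^{2r}$.*

*(c) If $\mathcal C=\mathcal S$, or if $\mathcal C=\mathcal V$ and $\beta\le2H-\delta$, then*
$$R_n(\hat H,\mathcal C(\beta,H))\le Cn^{-2r}.$$

Theorems 2.1 and 3.1 establish the table of Section 1. With a smooth taper, one estimator attains the adaptive rates in the first three rows without being told which definition applies. With the flat taper it attains those in the last two.

For interval estimation put
$$\mathcal K'=\{k\in\mathcal K:k\ge n^{1/(2\beta_*+1)}\},\qquad \ell_k=(k/n)^{1/2}T_k^2 .$$
Let $\check k$ minimise $\ell_k$ over $\mathcal K'$, and define
$$J_n=[\hat H_{\check k}-B\ell_{\check k},\ \hat H_{\check k}+B\ell_{\check k}].$$

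**Theorem 3.2** *For every $\varepsilon>0$ there is $B$, depending only on $\varepsilon,L,\beta_*,\beta^*,\delta$ and the taper, such that for all $F$ in all admissible classes*
$$P_F(H\in J_n)\ge1-\varepsilon,\qquad E_F|J_n|\le CB\big(n^{-r}+n^{-\beta_*/(2\beta_*+1)}\big).$$

By Theorem 2.1(c) this order of length cannot be improved. An interval valid down to $\beta_*$ can therefore have the minimax length $n^{-r}$ exactly when $b\le\beta_*$.

- For $\mathcal D$ this allows only $\beta=\beta_*$.
- For $\mathcal S$ it allows $\beta\le2\beta_*$, a range familiar from $L_2$ confidence balls (Robins and van der Vaart, 2006).
- For $\mathcal V$ with $\beta_*<2H$ it allows $\beta\le\beta_*(4H+1)/(2\beta_*+1)$.

Our results concern rates for Gaussian series. We have not calibrated $A$ and $B$ for practical use. Nor have we determined how the logarithm sets in when $2H-\beta$ tends to zero with $n$.

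The proofs rest on two lemmas. Let $v_k=EW_{k,1}^2$, let $R$ be the correlation matrix of $W_{k,1},\dots,W_{k,m}$, and put
$$\sigma_k=\|R\|/m,\qquad w_k=\|R\|_{sp}/m .$$
Note that $w_k\le\sigma_k$ and $m\sigma_k^2\ge1$. Let $b'=\beta/\{1+(2H-\beta)_+\}$ for $\mathcal V$, and $b'=\beta$ otherwise. Then $b\le b'\le\beta$.

**Lemma 3.1** *There are $k_0$ and $C$, and a constant $\Gamma$ depending only on the taper, such that for $k\ge k_0$, uniformly over admissible classes,*

*(a) $|\frac12\log_2(v_{2k}/v_k)-H|\le Ck^{-\beta}$;*

*(b) $\sigma_k\le\Gamma m^{-1/2}+Ck^{-b}$;*

*(c) $w_k\le C(m^{-1}+k^{-b'})$.*

In the next lemma we drop the index $k$ and write $\bar v=\hat v/v$ and $Q=(\hat\kappa\bar v^2)^{1/4}$.

**Lemma 3.2** *There is an absolute constant $C_0$ such that, for any stationary Gaussian series with $v>0$ and any $x\ge1$, with probability at least $1-4e^{-x}$,*
$$|\bar v-1|\le2\sigma\sqrt x+2wx,\qquad Q^2\le C_0\sqrt m\,(\sigma+wx),\qquad\sqrt m\,\sigma\le C_0(Q^2+\sqrt m\,wx).\tag{3.2}$$
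*Moreover, for all $t>0$,*
$$P(Q^4\le t\,m\sigma^2)\le C_0t^{1/4}.\tag{3.3}$$

PROOF OF THEOREM 3.1: Put $k_*=n^{1/(2b+1)}$, so that $k_*/n=k_*^{-2b}=n^{-2r}$. Let $\bar\sigma_k=\max(\sigma_k,\sigma_{2k})$, and define $\bar w_k$ in the same way.

We have $|\log_2(1+y)|\le2|y|$ for $|y|\le1/2$, and always $|\hat H_k-H|\le1$. So when (3.2) holds at $k$ and at $2k$,
$$|\hat H_k-H|\le4(\bar\sigma_k\sqrt x+\bar w_kx)+Ck^{-\beta}.\tag{3.4}$$
Integration over $x$ gives
$$(E|\hat H_k-H|^4)^{1/2}\le C(\bar\sigma_k^2+k^{-2\beta})\le C(k/n+k^{-2b}).\tag{3.5}$$

For (a), take a pilot $\hat H_k$ with $k\asymp\sqrt n$. By (3.4) it lies within $1/\log n$ of $H$, except with probability $8/n$. Substitute it for $H$ in $k_*$ and round to a power of two, $\tilde k$. Since $1/(2b+1)$ is Lipschitz in $H$, outside the exceptional event $\tilde k$ takes one of a bounded number of values of order $k_*$. Summing (3.5) over these values proves (a) for $\tilde H=\hat H_{\tilde k}$.

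For (b) and (c) we split the risk according to whether $\hat k\ge k_*$.

*The event $\hat k\ge k_*$.* Let $l\in\mathcal K$ with $l\ge Mk_*$, where $M$ is a large constant. Take $x=\min\{3\log n,(l/k_*)^{1/2}\}$. Then
$$x(n/l)^{1/2}l^{-b}\le M^{-b},\qquad x\,m_l^{-1/2}\le C(\log n)^{-1/2}.$$
By Lemma 3.1, at both $l$ and $2l$ we have $\sqrt m\,\sigma\le\Gamma+1$ and $\sqrt m\,wx\le1$. The last term of (3.4) is at most $(l/n)^{1/2}$. Thus, with probability at least $1-8e^{-x}$, we have $\bar v\ge1/2$ at both scales and
$$\max(\hat\kappa_l,\hat\kappa_{2l})\le4C_0^2(\Gamma+2)^2\le A,\qquad|\hat H_l-H|\le\tfrac12A(l\log n/n)^{1/2},$$
provided $A$ is large in terms of $\Gamma$.

If these inequalities hold for all $l\ge k$, then $k$ satisfies (3.1). Hence, for $k\in\mathcal K$ with $k\ge Mk_*$,
$$P(\hat k>k)\le C\exp\{-(k/k_*)^{1/2}\}+n^{-2}.$$
By (3.5) and the Cauchy-Schwarz inequality,
$$E(\hat H-H)^21\{\hat k\ge k_*\}\le C\sum_{k\in\mathcal K,\,k\ge k_*}\frac kn\,P(\hat k\ge k)^{1/2}\le Cn^{-2r}.$$

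*The event $\hat k<k_*$.* Here $\hat k$ satisfies (3.1). Let $k_1<k_*$ be any element of $\mathcal K$. Considering separately $\hat k\ge k_1$ and $\hat k<k_1$, and using that $T_k$ is nonincreasing, we obtain
$$(\hat H-H)^21\{\hat k<k_*\}\le\frac{2A^2k_1\log n}n+2\sum_{k\in\mathcal K,\ k_1\le k<k_*}(\hat H_k-H)^21\{T_k\le A\}.\tag{3.6}$$
For (b), take $k_1\asymp(n/\log n)^{1/(2b+1)}$. By (3.5), the expectation of (3.6) is at most $Ck_1^{-2b}\le C(\log n/n)^{2r}$.

For (c), take $k_1\asymp k_*/\log n$. Now $b'-b$ is bounded away from zero. Uniformly in $k_1\le k\le2k_*$, Lemma 3.1(c) and $\beta\ge b'$ give
$$\sqrt m\,w_k\log n\to0,\qquad \sqrt m\,k^{-\beta}\to0 .$$
Apply (3.2) with $x=\log n$. With probability at least $1-8/n$, at both $k$ and $2k$,
$$\bar v\le2\quad\text{and}\quad\sqrt m\,\sigma\le C_0(2\hat\kappa^{1/2}+1).$$
The quantity $\sqrt m\,\sigma$ is not random. So either $\sqrt m\,\sigma\le C_0(2A^{1/2}+1)$ at both scales, or $P(T_k\le A)\le8/n$. In either case, using the first inequality of (3.5) in the former,
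$$E(\hat H_k-H)^21\{T_k\le A\}\le Ck/n .$$
The expectation of (3.6) is therefore at most $Ck_*/n=Cn^{-2r}$. □

PROOF OF THEOREM 3.2: Let $\Omega$ be the event that $1/2\le\bar v\le2$ at all scales $k$ and $2k$ with $k\in\mathcal K'$. By Lemmas 3.1 and 3.2 with $x=3\log n$, we have $P(\Omega^c)\le n^{-2}$.

*Length.* Let $k$ be the smallest element of $\mathcal K'$ with $k\ge k_*$. For $l\ge k$, Lemma 3.1(b) and (3.2) show that $(Q_l^2-C)_+$ has $L_4$ norm at most $C\sqrt{m_l}\,w_l$. By Lemma 3.1(c) these norms have a bounded sum over the scales entering $T_k$.

On $\Omega$ we have $T_k\le4\max_lQ_l^4$, and always $T_k\le2n$. Hence $ET_k^2\le C$. The bound on $E|J_n|$ follows from $\ell_{\check k}\le\ell_k$.

*Coverage.* Put $\kappa_k=\max(m_k\sigma_k^2,m_{2k}\sigma_{2k}^2)$. Split $\mathcal K'$ into the runs
$$\mathcal K_i=\Big\{k\in\mathcal K':\ 2^i\le\max_{l\in\mathcal K,\,l\ge k}\kappa_l<2^{i+1}\Big\},\qquad i\ge0 .$$
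Let $k_i^-$ and $k_i^+$ be the smallest and largest elements of a nonempty run. Then $\kappa_{k_i^+}\ge2^i$. By (3.3), the probability that $\Omega$ occurs and
$$T_{k_i^+}\ge\eta2^{i/2}\quad\text{for every nonempty run}\tag{3.7}$$
fails is at most $C\eta^{1/4}\sum_i2^{-i/8}$.

Each $k\in\mathcal K'$ has a unique form $k=2^dk_i^-$ with $k\in\mathcal K_i$. Apply (3.2) and (3.4) to it with $x=x_0+i+d$. Note that $k^{-\beta}\le(k/n)^{1/2}$ on $\mathcal K'$. On $\Omega$, except for an event of probability $Ce^{-x_0}$, we get for all $k\in\mathcal K'$
$$|\hat H_k-H|\le C2^{i/2}x(k/n)^{1/2},\qquad\max(\hat\kappa_k,\hat\kappa_{2k})\le C2^ix^2.\tag{3.8}$$
Fix $\eta$ and $x_0$ so that (3.7) and (3.8) hold together with probability at least $1-\varepsilon$. From now on constants may depend on $\varepsilon$.

Let $(i,d)$ be the indices of $\check k$. By (3.8) and $T_{\check k}\ge1$, we have $T_{k_i^-}\le C2^ix^2T_{\check k}$. The inequality $\ell_{\check k}\le\ell_{k_i^-}$ then yields $2^{d/2}\le C4^i(x_0+i+d)^4$. This forces $d\le C(1+i)$. Hence, by (3.8) and (3.7),
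$$|\hat H_{\check k}-H|\le C2^i(\check k/n)^{1/2}\le C\eta^{-2}\ell_{\check k}.$$
Take $B=C\eta^{-2}$. □

## 4 Additional lemmas

The first lemma replaces Lebesgue measure by $2p$ atoms per unit length. It is accurate to second order for slowly oscillating integrands and has square-root cancellation for rapidly oscillating ones. Purely random atoms would cost a power of $\log p$, and so a logarithm in Theorem 2.1. We avoid this with Gauss sums, a device familiar from Turán's power sum problem (Montgomery, 1994).

**Lemma 4.1** *For every odd prime $p$ there is a positive measure $\mu_p$ on $\mathbb R$, of period one and consisting of at most $2p$ atoms per period, with the following property. If $\psi$ is smooth and supported in $[1/2,2]$, then for all $s>0$*
$$\Big|\int(1-\cos sx)\psi(x)\{\mu_p(dx)-dx\}\Big|\le C\|\psi\|_{C^4}\,p^{-1/2}\log(1+s^2/p^2),\tag{4.1}$$
*where $C$ is an absolute constant.*

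PROOF OF LEMMA 4.1: Write $e(x)=e^{2\pi\mathrm ix}$, and let $\langle y\rangle$ be the distance from $y$ to the nearest integer. Let $U_0,\dots,U_{p-1}$ be independent and uniform on $[0,1]$, and put $y_t=(t^2+U_t)/p$. Give mass $1/(2p)$ to each of the points $(t\pm\langle y_t\rangle)/p$, and extend periodically.

For an integer $j\ne0$ and $u=j/p$, the Fourier coefficient of this measure is
$$\hat\mu(j)=\frac1p\sum_{t=0}^{p-1}e(jt/p)\,q_u(y_t),\qquad q_u(y)=\cos(2\pi u\langle y\rangle).$$
We claim that for some realisation
$$|\hat\mu(j)|\le Cp^{-1/2}\log(1+u^2)\quad\text{for all }j\neq0.\tag{4.2}$$

We have $q_u(y)=\sum_lc_le(ly)$, where
$$c_l=(-1)^l\frac{u\sin\pi u}{\pi(u^2-l^2)},$$
with removable singularities filled in by continuity. The sum $\sum_{l\ne0}|c_l|$ is $O(u^2)$ for $|u|\le1/2$ and $O(\log(2+|u|))$ otherwise. It is thus at most $C\log(1+u^2)$. Moreover,
$$E\hat\mu(j)=\sum_lc_l\,E\,e(lU_0/p)\ \frac1p\sum_{t=0}^{p-1}e\Big(\frac{jt+lt^2}p\Big).$$
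There are three kinds of term.

- For $l=0$ the inner sum vanishes unless $u$ is an integer, and then $c_0=0$.
- For $l\ne0$ divisible by $p$, we have $E\,e(lU_0/p)=0$.
- For all other $l$ the inner sum is a quadratic Gauss sum, of modulus $\sqrt p$.

Thus $E\hat\mu(j)$ satisfies the bound in (4.2).

The function $q_u$ is bounded by one and has Lipschitz constant at most $Cu^2$. So $q_u(y_t)$ ranges over an interval of length at most $C\min(1,u^2/p)$. By Hoeffding's inequality and a union bound, with positive probability
$$|\hat\mu(j)-E\hat\mu(j)|\le Cp^{-1/2}\min(1,u^2/p)\{\log(2+|j|)\}^{1/2}\quad\text{for all }j\ne0 .$$
The right side is at most $Cp^{-1/2}\log(1+u^2)$. For $|u|\le p^{1/4}$ this holds because the factor $u^2/p$ absorbs the logarithm. For larger $|u|$ it holds because $|j|\le|u|^5$. This proves (4.2).

Now put $g(x)=(1-\cos sx)\psi(x)$ and $g_j=\int g(x)e(-jx)dx$. Expanding the periodisation of $g$ in a Fourier series shows that the integral in (4.1) equals $\sum_{j\ne0}g_j\hat\mu(j)$. We have
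$$\log(1+j^2/p^2)\le(1+j^2/s^2)\log(1+s^2/p^2).$$
It therefore suffices to show that $\sum_j(1+j^2/s^2)|g_j|\le C\|\psi\|_{C^4}$.

For $s\le1$ this follows from $\|g\|_{C^4}\le Cs^2\|\psi\|_{C^4}$. For $s\ge1$, both $g$ and $g''/s^2$ are sums of three terms $\psi_\omega(x)e^{\mathrm i\omega x}$, with $\omega\in\{0,s,-s\}$ and $\|\psi_\omega\|_{C^2}\le C\|\psi\|_{C^4}$. The $j$th coefficient of such a term is at most $C\|\psi\|_{C^4}(1+|2\pi j-\omega|)^{-2}$, which is summable uniformly in $\omega$. □

We shall use a standard formula. If $P_i=N(0,\Sigma_i)$ and $Z=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfies $\|Z\|_{sp}\le1/2$, then
$$\Lambda=-\tfrac12\log\det(I-Z^2)\le\|Z\|^2 .\tag{4.3}$$

It is convenient to allow spectral measures on $(0,\infty)$. A finite measure $F$ there defines a stationary series with autocovariances $\int\cos(k\lambda)F(d\lambda)$, frequencies above $\pi$ being aliased.

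The next lemma shows that the band $(0,h]$ carries $O(nh)$ degrees of freedom. It applies even when the spectrum nearly vanishes on the neighbouring frequencies, as it does in Lemma 2.2.

**Lemma 4.2** *Let $F_0$ and $F_1=gF_0$ be finite measures on $(0,\infty)$, giving covariance matrices $\Sigma_0,\Sigma_1$ for $n$ observations. Suppose that, for constants $K,\epsilon>0$,*

*(i) $n^{\epsilon-1}\le h\le1$ and $n^{-1}\le\tau\le n^{-\epsilon}$;*

*(ii) $g=1$ on $(h,\infty)$, and $|\log g(\lambda)|\le K\tau\log(2h/\lambda)$ on $(0,h]$;*

*(iii) $(F_0+F_1)((0,\lambda])\le K\lambda^\epsilon$ for $\lambda\le h$;*

*(iv) $\Sigma_0\ge n^{-K}I$.*

*Then $\Lambda\le Cnh\tau^2$, where $C$ depends only on $K$ and $\epsilon$.*

PROOF OF LEMMA 4.2: Let $J=\lceil(K+3)\epsilon^{-1}\log_2n\rceil$. Write $Z=\sum_{j=0}^JZ_j$. For $j<J$ the matrix $Z_j$ is the contribution of the frequencies in $(h2^{-j-1},h2^{-j}]$, and $Z_J$ is that of $(0,h2^{-J}]$. By (iii) and (iv), $\|Z_J\|\le Kn^{-2}$.

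For $j<J$ we have $|g-1|\le C\tau(j+1)$ on the $j$th band. Hence $\|Z_j\|_{sp}\le C\tau(j+1)$. In particular, $\|Z\|_{sp}\le C\tau\log^2n\to0$.

The entries of $\Sigma_0^{1/2}Z_j\Sigma_0^{1/2}$ are the integrals of $\cos((s-t)\lambda)$ against $F_1-F_0$ over the band. Replace the cosine by its Taylor polynomial of degree less than
$$q_j=\lceil e^2nh2^{-j}+(K+3)\log n\rceil .$$
The resulting matrix has rank at most $q_j$. The error in the cosine is at most $(enh2^{-j}/q_j)^{q_j}\le n^{-K-3}$. So $Z_j$ is within $Kn^{-2}$, in Euclidean norm, of a matrix of rank at most $q_j$. It follows that $\|Z_j\|\le C\tau(j+1)q_j^{1/2}$, and
$$\|Z\|\le C\tau\{(nh)^{1/2}+\log^{5/2}n\}\le C\tau(nh)^{1/2}.$$
Now apply (4.3). □

To check (iv) we use the following inequality. For $z\in\mathbb R^n$, with $z_0=z_{n+1}=0$,
$$\int_0^{2\pi}(1-\cos\lambda)\Big|\sum_tz_te^{\mathrm it\lambda}\Big|^2d\lambda=\pi\sum_{t=1}^{n+1}(z_t-z_{t-1})^2\ge\frac{\pi}{n^2}\sum_tz_t^2 .\tag{4.4}$$

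**Lemma 4.3** *Let $R_N$ be the correlation matrix of $N$ consecutive terms of a stationary sequence. For $N\le m$ we have $\|R_m\|\le\lceil m/N\rceil\|R_N\|$. The same holds for the spectral norm.*

PROOF OF LEMMA 4.3: Write $R_m=Y^TY$. Split the columns of $Y$ into $\lceil m/N\rceil$ consecutive blocks $Y_i$, each of width at most $N$. In either norm,
$$\|Y^TY\|=\|YY^T\|\le\sum_i\|Y_iY_i^T\|=\sum_i\|Y_i^TY_i\| .$$
Each $Y_i^TY_i$ is a principal submatrix of $R_N$. □

## 5 Proofs of Lemmas 2.1, 2.2, 3.1 and 3.2

For the class $\mathcal V$ we specify spectra as $F(d\lambda)=(1-\cos\lambda)G(d\lambda)$ on $(0,\infty)$. Then
$$V(k)=\int(1-\cos k\lambda)\,G(d\lambda).\tag{5.1}$$
The choice $G(d\lambda)=\lambda^{-1-2H}d\lambda$ gives fractional Gaussian noise, with $V(k)=c_Hk^{2H}$. The constant $c_H$ is positive and continuous in $H$. In the first two proofs $H_1=H_0+\tau$.

PROOF OF LEMMA 2.1: Put $h=(t_n/n)^{1/(2\beta+1)}$. Then $\tau=\eta h^\beta$ and $nh\tau^2=\eta^2t_n$.

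For $\mathcal D$ and $\mathcal S$, take $f_0(\lambda)=\lambda^{1-2H_0}$ on $(0,\pi]$ and $f_1=f_0\max\{1,(h/\lambda)^{2\tau}\}$. Then
$$0\le\frac{f_1(\lambda)}{h^{2\tau}\lambda^{1-2H_1}}-1=\{(\lambda/h)^{2\tau}-1\}_+\le\frac{2\tau}\beta\Big(\frac\lambda h\Big)^\beta=\frac{2\eta}\beta\lambda^\beta .$$
So $F_1\in\mathcal D(\beta,H_1)\subset\mathcal S(\beta,H_1)$ for small $\eta$.

For $\mathcal V$, let $\chi$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $\chi_1\ge0$ be a nonzero smooth function supported in $(1/2,1)$. Put
$$\bar g(x)=1+\chi(x)(x^{-2\tau}-1)+z\chi_1(x),\qquad u(x)=\{\bar g(x)-x^{-2\tau}\}x^{-1-2H_0},$$
where $z=O(\tau)$ is chosen so that $\int_0^\infty u=0$.

The function $u$ vanishes on $(0,1/2]$. With $\epsilon=\min(\beta/2,H_0)$, it satisfies $|u^{(l)}(x)|\le C_l\tau x^{\epsilon-1-2H_0}$ for every $l\ge0$. Let $\Delta(s)=\int(1-\cos sx)u(x)dx$. Scaling gives $|\Delta(s)|\le C\tau s^{2H_0-\epsilon}$. Since $\int u=0$, integration by parts gives $|\Delta(s)|\le C_l\tau s^{-l}$. Using the first bound for $s\le1$ and the second for $s\ge1$,
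$$|\Delta(s)|\le C\tau s^{2H_1-\beta},\qquad s>0 .$$

Take $G_0(d\lambda)=\lambda^{-1-2H_0}d\lambda$ and $G_1=\bar g(\lambda/h)G_0$. By (5.1),
$$V_1(k)=h^{-2H_0}\{c_{H_1}(kh)^{2H_1}+\Delta(kh)\}.$$
The relative error is at most $C\tau(kh)^{-\beta}=C\eta k^{-\beta}$. So $F_1\in\mathcal V(\beta,H_1)$ for small $\eta$.

In both constructions, conditions (i)-(iii) of Lemma 4.2 are immediate, and (iv) follows from (4.4). Hence $\Lambda\le C\eta^2t_n$. □

PROOF OF LEMMA 2.2: Let $h\asymp n^{-1/(2b+1)}$, so that $nh\asymp h^{-2b}\asymp n^{2r}$. Put $g(\lambda)=(h/\lambda)^{2\tau}$. Let $M\ge3$ be a large constant, not depending on $\eta$.

*The class $\mathcal V$.* Take $h=2^{-J}$ with $J$ an integer. Put $a=2H_0-\beta\in(0,2)$. From $b(1+2a)=\beta$ we get
$$2H_0-b=a(1+2b).\tag{5.2}$$
Let $\omega_0(\lambda)=\lambda^{-1-2H_0}$ and $\omega_1=g\omega_0=h^{2\tau}\lambda^{-1-2H_1}$. Choose a smooth $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\zeta(2^j\lambda)=1$ for $\lambda>0$.

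For $0\le j\le J$ choose a prime $p_j\in[M4^{bj},2M4^{bj}]$. Let $\mu^{(j)}$ be $2^{-j}$ times the image of $\mu_{p_j}$ under $x\mapsto2^{-j}x$. For $i=0,1$ define
$$G_i(d\lambda)=\sum_{j<0}\zeta(2^j\lambda)\omega_0(\lambda)d\lambda+\sum_{j=0}^J\zeta(2^j\lambda)\omega_i(\lambda)\mu^{(j)}(d\lambda)+\sum_{j>J}\zeta(2^j\lambda)\omega_i(\lambda)d\lambda.\tag{5.3}$$
The first sum is common to both hypotheses and lives on $[1,\infty)$. The second is discrete, with the same atoms under both hypotheses. The third lives on $(0,h]$.

We compare $V_i(k)$ with $\int(1-\cos k\lambda)\omega_i\,d\lambda=c_ik^{2H_i}$. Here $c_0=c_{H_0}$ and $c_1=h^{2\tau}c_{H_1}\to c_{H_0}$. The first sum in (5.3) contributes an error of at most $2\int_1^\infty|\omega_1-\omega_0|=o(1)$.

For the $j$th discrete term apply Lemma 4.1 with $\psi(x)=\zeta(x)x^{-1-2H_i}$ and $s=k2^{-j}$. Put $u_j=k2^{-(1+2b)j}$. Since $h2^j\le1$, the error is at most
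$$C4^{H_0j}p_j^{-1/2}\log\{1+(k2^{-j}/p_j)^2\}\le CM^{-1/2}2^{(2H_0-b)j}\log(1+u_j^2).$$
By (5.2), the right side equals $CM^{-1/2}k^a\,u_j^{-a}\log(1+u_j^2)$. The $u_j$ form a geometric sequence and $0<a<2$, so $\sum_ju_j^{-a}\log(1+u_j^2)\le C$ uniformly in $k$. Thus
$$|V_i(k)-c_ik^{2H_i}|\le\{CM^{-1/2}+o(1)\}\,k^{2H_0-\beta}\quad\text{for all }k\ge1 .$$
For large $M$, therefore, $F_i\in\mathcal V(\beta,H_i)$, even with $L/2$ in place of $L$.

Each series is the sum of two independent series, generated by the continuous and the discrete parts of (5.3). The latter has the form $\sum_\lambda(\xi_\lambda\cos t\lambda+\xi'_\lambda\sin t\lambda)$ with independent normal amplitudes. Passing from $F_0$ to $F_1$ multiplies their variances by $g(\lambda)$. By Jensen's inequality, $\Lambda$ can only increase if the continuous component and all the amplitudes are observed separately. It is then additive over these components.

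The continuous component satisfies the conditions of Lemma 4.2. For (iv), apply (4.4) on $[2\pi,4\pi]$, where $G_0$ has density $\omega_0$. This component therefore contributes at most $Cnh\tau^2$.

The $j$th discrete term has at most $4p_j$ atoms, at which $|g-1|\le C\tau(J-j+1)$. By (4.3),
$$\Lambda\le Cnh\tau^2+C\tau^2\sum_{j=0}^Jp_j(J-j+1)^2\le C\tau^2(nh+h^{-2b})\le C\eta^2.\tag{5.4}$$

*The class $\mathcal S$.* Now $2b=\beta$. Take $h=\pi2^{-J}$, $\omega_0(\lambda)=\lambda^{1-2H_0}$ and $\omega_1=g\omega_0$. Start from the measure $\omega_i\,d\lambda$ on $(0,\pi]$. For $0\le j<J$, cut $(\pi2^{-j-1},\pi2^{-j}]$ into $\lceil M2^{\beta j}\rceil$ equal cells, and move the mass of each cell to its midpoint. Then add the density $n^{-3}$ on $(h,\pi]$. Call the result $F_i$.

The distribution function is unchanged for $\lambda\le h$. For $\lambda>h$ its relative change is at most
$$CM^{-1}\lambda^\beta+Cn^{-3}h^{-2}=\{CM^{-1}+o(1)\}\lambda^\beta .$$
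So $F_i\in\mathcal S(\beta,H_i)$ for large $M$.

The continuous part of $F_0$ has density at least $C^{-1}n^{-3}(1-\cos\lambda)$, so Lemma 4.2 applies by (4.4). The ratio of the two masses at a midpoint lies in the range of $g$ over the cell. Thus (5.4) holds again, with the numbers of cells in place of the $p_j$.

*Removing the atoms.* Keep $n$ fixed, and spread each atom uniformly over an interval of half-width $\gamma$ centred at it. For $\mathcal S$ the mass stays in its cell when $\gamma$ is small, so the bound above is unchanged. For $\mathcal V$ we spread the atoms of $G_i$. By (5.1), this changes $V_i(k)$ by at most $C_n\min(1,\gamma^2k^2)\le C_n\gamma^ak^a$, where $C_n$ is free of $k$ and $\gamma$. Membership is again preserved for small $\gamma$.

As $\gamma\to0$ the covariance matrices converge to the previous nonsingular ones. The function $\Lambda$ is continuous in these matrices wherever it is finite. A sufficiently small $\gamma$ completes the proof. □

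PROOF OF LEMMA 3.1: Let $R_N$ be the correlation matrix of $W_{k,1},\dots,W_{k,N}$, for any $N\ge1$. Its trace is $N$, so
$$\|R_N\|^2\le N\|R_N\|_{sp}.\tag{5.5}$$

*The classes $\mathcal S$ and $\mathcal D$.* For a unit vector $z\in\mathbb R^N$ put $P(x)=|\sum_tz_te^{\mathrm itx}|^2$. Then $P\le N$. Over any period, $\int P=2\pi$ and $\int|P'|\le4\pi N$. Let
$$\Psi(x)=|1-e^{\mathrm ix}|^2\Big|\int\phi(y)e^{\mathrm ixy}dy\Big|^2 .$$
This is a Schwartz function, and it is $O(x^2)$ at zero. By Poisson summation, the squared gain of the filter defining $\sum_tz_tW_{k,t}$ is $P(k\lambda)\{k^2\Psi(k\lambda)+O(k^{-2\beta})\}$ on $[0,\pi]$.

With $c$ as in (1.2), write $F(x/k)=ck^{2H-2}\{x^{2-2H}+\Delta(x)\}$. Then $|\Delta(x)|\le Lk^{-\beta}x^{2-2H+\beta}$, and
$$\frac{\mathrm{Var}(\sum_tz_tW_{k,t})}{ck^{2H}}=(2-2H)\int_0^\infty P\Psi x^{1-2H}dx+\int_0^{k\pi}P\Psi\,d\Delta+O(Nk^{-2\beta}).$$
For $\mathcal S$, integration by parts shows that the middle term is $O(Nk^{-\beta})$. For $\mathcal D$ it is $O(k^{-\beta})$, because $|\Delta'(x)|\le Ck^{-\beta}x^{1-2H+\beta}$.

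We have $\Psi(x)x^{1-2H}\le C_\phi(1+x)^{-2}$ for all $H\in(0,1)$. So the ratio of the first integral to its value for $P\equiv1$ is bounded in terms of $\phi$ alone. Taking first $N=1$ and then general $N$, we get for $k\ge k_0$
$$v_k=c'k^{2H}\{1+O(k^{-\beta})\},\qquad\|R_N\|_{sp}\le\Gamma^2+CNk^{-2b},\tag{5.6}$$
where $c'\asymp c$ does not depend on $k$. In both classes $b'\le2b$. So (5.5) and (5.6) with $N=m$ give (a)-(c).

*The class $\mathcal V$.* Mark by $\circ$ the quantities belonging to fractional Gaussian noise with $V^\circ(k)=ck^{2H}$. We first show that this noise satisfies (5.6) with $\beta$ in place of $b$.

Its density on $(0,\pi]$ is proportional to
$$(1-\cos\lambda)\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-1-2H}=\tfrac12\lambda^{1-2H}\{1+O(\lambda^2+\lambda^{1+2H})\}.$$
For $\beta\le2H$ it thus lies in $\mathcal D(\beta,H)$, with a remainder constant depending only on $\delta$. This settles the smooth taper.

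For the flat taper, $v_k^\circ=c(4-4^H)k^{2H}$, and $4-4^H\ge3(1-H)$. The lag $t$ covariance is $-\frac12ck^{2H}$ times the central fourth difference of $|t|^{2H}$. For $|t|\ge3$, bounding the fourth derivative shows that its modulus is at most $6(1-H)ck^{2H}(|t|-2)^{-2}$. The absolute correlations therefore sum to less than 12, and $\|R_N^\circ\|_{sp}\le12$.

Now take any $F\in\mathcal V(\beta,H)$. Summation by parts gives $W_{k,t}=\sum_{s=0}^{2k}e_sS_{(t-1)k+s}$, with $\sum e_s=0$ and $\sum|e_s|\le C$. The lag $t$ covariance is
$$-\tfrac12\sum_{s,s'}e_se_{s'}V(|tk+s-s'|).$$
Put $a=(2H-\beta)_+$. By (1.3), this differs from its value under $V^\circ$ by at most $Cck^{2H-\beta}(1+|t|)^a$. When $\beta>2H$ we use here that, for the flat taper, only multiples of $k$ occur as arguments of $V$.

The case $t=0$ gives (a). It also follows that the entries of $R_N-R_N^\circ$ are $O(k^{-\beta}N^a)$. Hence
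$$\frac{\|R_N\|}N\le\frac\Gamma{\sqrt N}+Ck^{-\beta}N^a,\qquad\frac{\|R_N\|_{sp}}N\le\frac{\Gamma^2}N+Ck^{-\beta}N^a.\tag{5.7}$$
By Lemma 4.3, for any $N\le m$, the quantities $\sigma_k$ and $w_k$ are at most twice the respective left sides.

Recall that $\beta-2ab=b$ and $\beta-ab'=b'$. If $m\le k^{2b}$, then (b) follows from (5.7) with $N=m$. Otherwise $N=\lceil k^{2b}\rceil$ gives $\sigma_k\le Ck^{-b}$. For (c), take $N=\min(m,\lceil k^{b'}\rceil)$. □

PROOF OF LEMMA 3.2: Normalise so that $v=1$. The variable $\bar v$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are nonnegative, with sum 1, Euclidean norm $\sigma$ and maximum $w$. Lemma 1 of Laurent and Massart (2000) states that each of the events $\{\bar v-1\ge2\sigma\sqrt x+2wx\}$ and $\{\bar v-1\le-2\sigma\sqrt x\}$ has probability at most $e^{-x}$. This gives the first inequality of (3.2).

Put $p(y)=\sum_{t=1}^mW_te^{\mathrm ity}$. By Parseval's identity,
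$$Q^4=\frac1{2\pi m^2}\int_0^{2\pi}|p(y)|^4dy .$$
Gaussianity gives $(E|p|^2)^2\le E|p|^4\le3(E|p|^2)^2$. Therefore $\kappa'\le EQ^4\le3\kappa'$, where
$$\kappa'=\sum_{|t|<m}(1-|t|/m)^2\rho_t^2$$
and the $\rho_t$ are the autocorrelations of $W$. Clearly $\kappa'\le m\sigma^2$. Lemma 4.3 with $N=\lceil m/2\rceil$ gives
$$m^2\sigma^2\le4N\sum_{|t|<N}\rho_t^2\le16m\kappa' .$$
Hence
$$m\sigma^2/16\le EQ^4\le3m\sigma^2.\tag{5.8}$$

The function $Q$ is a norm of the vector $W$. Since $\sup|p|^2\le m\sum W_t^2$, it is at most $m^{-1/4}(\sum W_t^2)^{1/2}$. Write $W=R^{1/2}\xi$ with $\xi$ standard normal. Then $Q$ is Lipschitz in $\xi$ with constant $(\sqrt m\,w)^{1/2}$.

The Gaussian concentration inequality gives $|Q-EQ|\le(2x\sqrt m\,w)^{1/2}$ with probability at least $1-2e^{-x}$. It also gives $|(EQ^4)^{1/4}-EQ|\le C(\sqrt m\,w)^{1/2}$, with $C$ absolute. Together with (5.8), these yield the other two inequalities of (3.2).

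Finally, $Q^4$ is a nonnegative polynomial of degree four in $\xi$. For such a polynomial, the inequality of Carbery and Wright (2001) states that $P(Q^4\le tEQ^4)\le Ct^{1/4}$, with $C$ absolute. With (5.8) this proves (3.3). □

## References

ALLAN, D.W. (1966). Statistics of atomic frequency standards. *Proc. IEEE*, **54**, 221-230.

ANDREWS, D.W.K. AND SUN, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica*, **72**, 569-614.

BARDET, J.-M., BIBI, H. AND JOUINI, A. (2008). Adaptive wavelet-based estimator of the memory parameter for stationary Gaussian processes. *Bernoulli*, **14**, 691-724.

BROWN, L.D. AND LOW, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524-2535.

CARBERY, A. AND WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, **8**, 233-248.

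DELIGIANNIDIS, G. AND UTEV, S. (2013). Variance of partial sums of stationary sequences. *Ann. Probab.*, **41**, 3606-3616.

GIRAITIS, L., ROBINSON, P.M. AND SAMAROV, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. *J. Time Ser. Anal.*, **18**, 49-60.

GIRAITIS, L., ROBINSON, P.M. AND SAMAROV, A. (2000). Adaptive semiparametric estimation of the memory parameter. *J. Multivariate Anal.*, **72**, 183-207. Formula numbers refer to STICERD Discussion Paper EM/00/379.

GIRAITIS, L., ROBINSON, P.M. AND SURGAILIS, D. (1999). Variance-type estimation of long memory. *Stochastic Process. Appl.*, **80**, 1-24.

GUBNER, J.A. (2005). Theorems and fallacies in the theory of long-range-dependent processes. *IEEE Trans. Inform. Theory*, **51**, 1234-1239.

HALL, P., KOUL, H.L. AND TURLACH, B.A. (1997). Note on convergence rates of semiparametric estimators of dependence index. *Ann. Statist.*, **25**, 1725-1739.

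IOUDITSKY, A., MOULINES, E. AND SOULIER, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, **7**, 699-731.

ISTAS, J. AND LANG, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.*, **33**, 407-436.

KENT, J.T. AND WOOD, A.T.A. (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. *J. Roy. Statist. Soc. B*, **59**, 679-699.

LAURENT, B. AND MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302-1338.

LEPSKII, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454-466.

LOW, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547-2554.

MILHØJ, A. (1981). A test of fit in time series models. *Biometrika*, **68**, 177-187.

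MONTGOMERY, H.L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. Amer. Math. Soc., Providence.

ROBINS, J. AND VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*, **34**, 229-253.

ROBINSON, P.M. (1994). Semiparametric analysis of long-memory time series. *Ann. Statist.*, **22**, 515-539.

RUDIN, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, **10**, 855-859.

SOULIER, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
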